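# Relaxation times of lifted random walks on finite groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the $L^2$-relaxation time, the spectral gap and the singular value gap of the continuous-time lifted random walk on an arbitrary finite group. All three are governed by one reversible walk, which performs each straight run in a single jump.

On nilpotent groups of bounded class, this yields the square-root speed-up proved by Eberle and Lörler for abelian groups, with the same dependence on the number of generators. For the finite quotients of a fixed group of polynomial growth with fixed generators, we obtain a dichotomy. The square-root speed-up holds uniformly, unless the group has an infinite quotient in which every generator has finite order. In that case, the gain stays bounded along a sequence of quotients whose spectral gaps tend to zero.

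Finally, we compare with arbitrary lifts. With $d$ generators, every constant refresh rate can be slower than the best lift by a factor of order $\sqrt d$. On nilpotent groups of bounded class, an explicit random refresh rate comes within a factor $O(\log d)$ of the conductance lower bound. We construct abelian groups on which no finite-state lift improves on this order.

**Keywords:** Lifted random walk; relaxation time; singular value gap; nilpotent group; conductance.

## 1 Introduction

Let $G$ be a finite group with uniform distribution $\nu$ and a symmetric generating set $V$. We always assume $|G|\ge2$ and $|V|\ge2$. In order to pass to quotients, we allow $V$ to be a symmetric multiset, whose repeated elements count as different directions. Write $\mathbb E_v$ for the average over $V$, and $T_gf(x)=f(xg)$. The simple random walk has generator $\mathcal C=\mathbb E_vT_v-I$. We denote its spectral gap by $\lambda$ and its conductance by

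$$\Phi=\min_{0<\nu(A)\le1/2}\frac{\mathbb E_v\,\nu\{x\in A: xv\notin A\}}{\nu(A)}.$$

The *lifted random walk* with refresh rate $\gamma>0$ keeps its direction for an exponential time and then draws a new one [5, 6]. Its generator on $G\times V$ is

$$\mathcal L_\gamma f(x,v)=f(xv,v)-f(x,v)+\gamma\bigl(\mathbb E_wf(x,w)-f(x,v)\bigr).$$

For a generator $\mathcal L$ with invariant probability measure $\mu$, we work on the space $L_0^2(\mu)$ of complex mean-zero functions and set

$$t_{\rm rel}=\inf\{t:\|e^{t\mathcal L}\|\le e^{-1}\},\qquad \operatorname{gap}(\mathcal L)=\min\operatorname{Re}\operatorname{spec}(-\mathcal L),\qquad \operatorname s(\mathcal L)=\min_{\|f\|=1}\|\mathcal Lf\|.$$

The last quantity is Chatterjee's singular value gap [3]. By estimating it for the two-point motion, Eberle and Lörler [7] proved the square-root speed-up conjectured by Diaconis and Miclo [6]: if $G$ is abelian and $\gamma=\sqrt{|V|\lambda}$, then

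$$C^{-1}\lambda^{-1/2}\ \le\ t_{\rm rel}\ \le\ C\,|V|^{1/2}\lambda^{-1/2}.\tag{1}$$

The upper bound uses commutativity, and the two sides differ when $|V|$ is large. This leads us to ask: *how much does the lifted walk gain on a given Cayley graph, and could another lift gain more?* The first- and second-order collapses of [7] equal $\mathcal C$ and $2\mathcal C$ on every group. As we will see, their spectral gaps do not determine the answer.

Our first result identifies the operator that does. Let $\mathcal R_\gamma$ generate the reversible walk that jumps at rate $\gamma$ from $x$ to $xv^\ell$, where $v$ is uniform and $\ell$ is geometric with mean $1/\gamma$. On every finite group and with universal constants,

$$1/t_{\rm rel}\ \asymp\ \operatorname{gap}(\mathcal L_\gamma)\ \asymp\ \operatorname s(\mathcal L_\gamma)\ \asymp\ \operatorname{gap}(\mathcal R_\gamma).$$

We use this to extend (1) to nilpotent groups of bounded class. We also characterise the generating sets of groups of polynomial growth for which the square-root speed-up holds uniformly on finite quotients.

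For the second half of the question, the benchmark is the lower bound of order $1/\Phi$, valid for every lift. For mixing in total variation, Chen, Lovász and Pak [4] approach this bound within a factor $O(\log|G|)$ using multicommodity flows. On abelian groups, (1) and Cheeger's inequality give $t_{\rm rel}=O(\sqrt{|V|}/\Phi)$, and we show that no constant refresh rate improves on this in general. Resampling the refresh rate together with the direction gives

$$t_{\rm rel}=O\bigl(\log|V|/\Phi\bigr)$$

on all nilpotent groups of bounded class. In the worst case this order is optimal among all finite-state lifts, already for abelian groups.

Several ingredients have precedents. Eliminating the velocity from the resolvent equation is the classical renewal method for random flights [13], and Schur complements were used for hypocoercivity in [2]. We take the use of Wei's theorem [12] from [7]. Our random rates produce run lengths with an approximately inverse-square law over a range of scales, familiar from the theory of Lévy searches [13].

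Walks driven by powers of generators of nilpotent groups are studied in [11], with constants depending on $|V|$. Hermon and Huang [9] identify the spectral gap with that of the abelianisation under restrictions on the rank, the class and $|V|$; see also the recent work [10]. We need a comparison depending only on the class. We prove it as Lemma 11, without claiming priority for that lemma. Finally, lower bounds from Hilbert-valued test functions come from the duality between expander flows and semidefinite relaxations [1].

Section 2 contains the main results and Section 3 three examples. The corresponding proofs are in Sections 4 and 5.

## 2 Run generators and relaxation times

### 2.1 Reduction to a reversible walk

We include random refresh rates from the start. Let $\rho$ be a finitely supported probability measure on $(0,\infty)$, and let $\gamma_*=\min\operatorname{supp}\rho$. Write $\mathbb E_{v,\gamma}$ for the average under $\operatorname{Unif}(V)\otimes\rho$. On $G\times V\times\operatorname{supp}\rho$, define

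$$\mathcal L_\rho f(x,v,\gamma)=f(xv,v,\gamma)-f(x,v,\gamma)+\gamma\bigl(\Pi f(x)-f(x,v,\gamma)\bigr),\qquad \Pi f(x)=\frac{\mathbb E_{v,\gamma}[\gamma f(x,v,\gamma)]}{\mathbb E_{v,\gamma}[\gamma]}.$$

At each refreshment, the direction is drawn uniformly and the new rate is drawn from the size-biased version of $\rho$. The invariant measure is $\mu=\nu\otimes\operatorname{Unif}(V)\otimes\rho$. The choice $\rho=\delta_\gamma$ recovers $\mathcal L_\gamma$.

**Definition 1.** The *run generator* is the self-adjoint Markov generator

$$\mathcal R_\rho=\mathbb E_{v,\gamma}\sum_{k\ge0}\frac{\gamma^2}{(1+\gamma)^{k+1}}\,(T_v^k-I)$$

on $L^2(\nu)$. We write $m=\operatorname{gap}(\mathcal R_\rho)$.

If $\zeta=1-e^{i\theta}$ and $a=|\zeta|$, then $\operatorname{Re}\zeta=a^2/2$, and hence

$$\operatorname{Re}\frac{\gamma\zeta}{\gamma+\zeta}=\frac{\gamma(1+\gamma/2)a^2}{\gamma^2+(1+\gamma)a^2}=:\varphi_\gamma(a).$$

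Let $D_v=|I-T_v|$. Summing the geometric series and pairing $v$ with $v^{-1}$ gives

$$-\mathcal R_\rho=\mathbb E_{v,\gamma}\,\varphi_\gamma(D_v),\qquad\text{whereas}\qquad-\mathcal C=\tfrac12\mathbb E_vD_v^2.\tag{2}$$

For $a\in[0,2]$, the two expressions for $\varphi_\gamma$ show that

$$\tfrac14\min\bigl(\gamma,(1+\gamma^{-1})a^2\bigr)\le\varphi_\gamma(a)\le\min\bigl(\gamma,(1+\gamma^{-1})a^2\bigr),\qquad\varphi_\gamma(a)\le a.\tag{3}$$

The quadratic approximation of $\varphi_\gamma$ at zero corresponds to $\mathcal C_1+\gamma^{-1}\mathcal C_2$, where $\mathcal C_1,\mathcal C_2$ are the collapses of [7]. The run generator caps this expression at $\gamma$, separately in each direction.

**Theorem 2.** *For every finite group $G$ and all $V$ and $\rho$ as above, the number $\Lambda=\min(\gamma_*,m)$ satisfies*

$$\frac\Lambda3\le\operatorname{gap}(\mathcal L_\rho)\le16\Lambda,\qquad\frac\Lambda3\le\operatorname s(\mathcal L_\rho)\le16\Lambda,\qquad\frac1{16\Lambda}\le t_{\rm rel}\le\frac8\Lambda.$$

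*For a constant refresh rate, $\Lambda=m$.*

By [7], the singular value gap of the two-point motion is then also of order $\Lambda$. We also obtain the upper bound on the spectral gap in the conjecture of Diaconis and Miclo, for all groups and all rates.

**Corollary 3.** *In the setting of Theorem 2, $\operatorname{gap}(\mathcal L_\rho)\le16\sqrt{2\lambda}$ and $t_{\rm rel}\ge1/(16\sqrt{2\lambda})$.*

### 2.2 The square-root speed-up

By a *character* we mean a homomorphism into the unit circle.

**Theorem 4.** *Let $G$ be a finite nilpotent group of class at most $c$. Then*

$$16^{-c}m_{\rm ab}\le m\le m_{\rm ab},\qquad m_{\rm ab}=\min_{\chi\ne1}\mathbb E_{v,\gamma}\,\varphi_\gamma\bigl(|1-\chi(v)|\bigr),\tag{4}$$

*where $\chi$ ranges over characters. For every constant refresh rate $\gamma$,*

$$t_{\rm rel}\le32\cdot16^c\max\Bigl(\frac{|V|}\gamma,\frac{\min(1,\gamma)}\lambda\Bigr).$$

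*In particular, $t_{\rm rel}\le32\cdot16^c\sqrt{|V|/\lambda}$ for $\gamma=\sqrt{|V|\lambda}$.*

By Gromov's theorem, the finitely generated groups of polynomial growth are the virtually nilpotent ones. In this larger class, the answer depends on the generators.

**Theorem 5 (Dichotomy).** *Let $\Gamma$ be a virtually nilpotent group with a finite symmetric generating set $V$, $|V|\ge2$. Equip each quotient with the image of $V$.*

*(i) Suppose that every quotient of $\Gamma$ in which all elements of $V$ have finite order is finite. Then there is $C=C(\Gamma,V)$ such that, on every non-trivial finite quotient, the refresh rate $\gamma=\sqrt\lambda$ gives $t_{\rm rel}\le C/\sqrt\lambda$.*

*(ii) Otherwise, there are a constant $C=C(\Gamma,V)$ and a sequence of finite quotients with $\lambda\to0$ on which $t_{\rm rel}\ge1/(C\lambda)$ for every $\rho$.*

A nilpotent group generated by finitely many torsion elements is finite. Hence case (i) applies whenever $V$ contains generators of a nilpotent subgroup of finite index.

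### 2.3 Comparison with arbitrary lifts

A *lift* of the simple random walk is a continuous-time Markov chain on a finite set $S$, with generator $\mathcal L$ and invariant probability measure $\mu$, together with a map $p:S\to G$ such that $\mu\circ p^{-1}=\nu$ and

$$\langle g\circ p,\mathcal L(g\circ p)\rangle_\mu=\langle g,\mathcal Cg\rangle_\nu\qquad\text{for all }g:G\to\mathbb R.$$

In the terminology of [7], its symmetric first-order collapse is $\mathcal C$. We impose no bound on $|S|$ or on the jump rates. Every $\mathcal L_\rho$ is a lift, and every lift satisfies the standard conductance bound

$$t_{\rm rel}\ge1/(4\Phi).\tag{5}$$

**Theorem 6.** *Let $G$ be a finite nilpotent group of class at most $c$. Set $h=\min_{\chi\ne1}\mathbb E_v|1-\chi(v)|$, and let $\rho$ be uniform on $\{2^{j-1}h: j=0,\dots,\lfloor\log_2(2|V|)\rfloor\}$. Then $h\ge\Phi$, and $\mathcal L_\rho$ satisfies*

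$$t_{\rm rel}\ \le\ 128\cdot16^c\,\frac{\log_2(4|V|)}h\ \le\ 128\cdot16^c\,\frac{\log_2(4|V|)}\Phi.$$

No other lift removes the logarithm.

**Theorem 7.** *There are a universal constant $C$ and a sequence of finite abelian groups with symmetric generating sets, $|V|\to\infty$, on which every lift satisfies*

$$t_{\rm rel}\ge\frac{\log|V|}{C\,\Phi}.$$

## 3 Examples

### 3.1 Dihedral groups

**Example 8.** The dihedral group of order $2n$, generated by two reflections, has a cycle as its Cayley graph, and $\lambda\asymp n^{-2}$. Nevertheless, $t_{\rm rel}\ge1/(16\lambda)$ for every $\rho$. For $n=2^c$ the group has class $c$, so exponential dependence on $c$ is necessary in Theorems 4 and 6. If the generators are a reflection and a rotation of order $n$ with its inverse, the optimal relaxation time has order $n$.

### 3.2 Lamplighter groups

**Example 9.** Let $G=\mathbb Z_2\wr\mathbb Z_n$, generated by the two moves and the switch of the current lamp. Then

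$$\lambda\asymp n^{-2},\qquad\inf_{\gamma>0}t_{\rm rel}(\mathcal L_\gamma)\asymp n^{3/2}\asymp\lambda^{-3/4}.$$

Every quotient of $\mathbb Z_2\wr\mathbb Z$ in which the move has finite order is finite. Thus Theorem 5(i) does not extend to solvable groups.

### 3.3 An abelian group with two length scales

**Example 10.** Let $G=\mathbb Z_3^d\times\mathbb Z_d$, $d\ge3$, with the $4d$ generators $(\pm e_j,\pm1)$. Then $\lambda\asymp d^{-2}$ and $\Phi\asymp d^{-1}$. The best constant refresh rate gives $t_{\rm rel}\asymp d^{3/2}$, the order of the upper bound in (1). The uniform law on the two rates $1/d$ and $1$ gives $t_{\rm rel}\asymp d$, the order of the lower bound.

## 4 Proofs for main results

### 4.1 Proofs for Section 2.1

We use the following result of Wei [12, Theorem 1.3]. If $H$ generates a strongly continuous contraction semigroup on a complex Hilbert space, and $\|(i\omega-H)f\|\ge\Psi\|f\|$ for all $\omega\in\mathbb R$ and all $f$ in its domain, then

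$$\|e^{tH}\|\le e^{\pi/2-t\Psi}\qquad\text{for all }t\ge0.\tag{6}$$

**Proof of Theorem 2.** Split $L_0^2(\mu)$ into two orthogonal invariant subspaces. The space $H_0$ consists of the mean-zero functions of $(v,\gamma)$. The space $H_1$ consists of the functions all of whose sections $f_{v,\gamma}=f(\cdot,v,\gamma)$ lie in $L^2_0(\nu)$.

For $f\in H_0$,

$$\langle f,-\mathcal L_\rho f\rangle=\mathbb E_{v,\gamma}\bigl[\gamma|f-\Pi f|^2\bigr]\ge\gamma_*\|f\|^2,$$

so $\|(i\omega-\mathcal L_\rho)f\|\ge\gamma_*\|f\|$. Moreover, a non-zero mean-zero function of $v$, multiplied by $1_{\{\gamma=\gamma_*\}}$, is an eigenfunction with eigenvalue $-\gamma_*$.

To treat $H_1$, define for $\operatorname{Re}z>-\gamma_*$ the following operators on $L_0^2(\nu)$:

$$B_{v,\gamma}(z)=\gamma(z+\gamma+I-T_v)^{-1},\qquad M(z)=\mathbb E_{v,\gamma}\bigl[\gamma(I-B_{v,\gamma}(z))\bigr].$$

Then $M(0)=-\mathcal R_\rho$. If $f\in H_1$, $u=(z-\mathcal L_\rho)f$ and $g=\Pi f$, then

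$$f_{v,\gamma}=B_{v,\gamma}(z)\bigl(g+\gamma^{-1}u_{v,\gamma}\bigr),\qquad M(z)g=\mathbb E_{v,\gamma}\bigl[B_{v,\gamma}(z)u_{v,\gamma}\bigr].\tag{7}$$

The second identity follows by multiplying the first by $\gamma$ and averaging.

*Resolvent bound.* Let $z=i\omega$, so that $\|B_{v,\gamma}(z)\|\le1$. The operator $I-T_v$ is normal. On its eigenspace with eigenvalue $\zeta$, where $|\zeta|=a$, the self-adjoint part of $\gamma(I-B_{v,\gamma}(i\omega))$ equals

$$\gamma\,\frac{q+\gamma a^2/2}{q+\gamma a^2+\gamma^2},\qquad q=|i\omega+\zeta|^2.$$

This expression is non-negative, increasing in $q$, and equal to $\varphi_\gamma(a)$ at $q=a^2$. Replacing $v$ by $v^{-1}$ replaces $\zeta$ by $\bar\zeta$ on the same eigenspace. Since

$$|i\omega+\zeta|^2+|i\omega+\bar\zeta|^2=2\omega^2+2a^2,$$

one of the two values of $q$ is at least $a^2$. By symmetry of $V$ and (2),

$$\operatorname{Re}\langle g,M(i\omega)g\rangle\ge\tfrac12\langle g,M(0)g\rangle\ge\tfrac m2\|g\|^2.$$

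Now (7) gives $\|g\|\le2\|u\|/m$, and then $\|f\|\le(2/m+1/\gamma_*)\|u\|$. Thus (6) applies on $L^2_0(\mu)$ with $\Psi=\Lambda/3$. This proves the lower bounds on both gaps, as well as $t_{\rm rel}\le3(1+\pi/2)/\Lambda\le8/\Lambda$.

*A real eigenvalue.* The other three inequalities follow once we find an eigenvalue in $[-16\Lambda,0)$. If $\gamma_*\le16m$, take $-\gamma_*$. Otherwise, set $r=8m$ and $\gamma'=\gamma-r\ge\gamma/2$. We have

$$\gamma-\frac{\gamma^2}{\gamma'+\zeta}=-\frac{\gamma r}{\gamma'}+\frac{\gamma^2}{\gamma'^2}\cdot\frac{\gamma'\zeta}{\gamma'+\zeta}.$$

The function

$$\gamma\varphi_\gamma(a)=\frac{(1+\gamma/2)a^2}{1+(\gamma^{-2}+\gamma^{-1})a^2}$$

is non-decreasing in $\gamma$, so $\varphi_{\gamma'}\le2\varphi_\gamma$. For real $z$, symmetry of $V$ makes $M(z)$ self-adjoint. Consequently,

$$M(-r)\le-rI+8M(0).$$

The smallest eigenvalue of $M(z)$ is therefore non-positive at $z=-r$ and positive at $z=0$. By continuity, $M(z)g=0$ for some $z\in[-r,0)$ and $g\ne0$. The function $f_{v,\gamma}=B_{v,\gamma}(z)g$ then satisfies $\Pi f=g$ and $\mathcal L_\rho f=zf$.

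Finally, for a constant rate, (3) gives $m\le\gamma$. ∎

**Proof of Corollary 3.** Let $g$ be a unit eigenfunction of $-\mathcal C$ with eigenvalue $\lambda$. By (2) and (3),

$$m\le\mathbb E_v\langle g,D_vg\rangle\le\bigl(\mathbb E_v\|D_vg\|^2\bigr)^{1/2}=\sqrt{2\lambda}.$$

Now apply Theorem 2. ∎

### 4.2 Proofs for Section 2.2

We repeatedly use that $g\mapsto\|T_gf-f\|$ is subadditive and invariant under inversion.

**Lemma 11.** *Let $G$ be a non-trivial finite nilpotent group of class at most $c$. Let $\mathcal R=\sum_gq(g)(T_g-I)$, where $q\ge0$ is symmetric and its support generates $G$. Then*

$$16^{-c}m_{\rm ab}\le\operatorname{gap}(\mathcal R)\le m_{\rm ab},\qquad m_{\rm ab}=\min_{\chi\ne1}\sum_gq(g)\bigl(1-\operatorname{Re}\chi(g)\bigr).$$

**Proof.** Characters are eigenfunctions, which gives the upper bound. For the lower bound, let $m=\operatorname{gap}(\mathcal R)$. Choose a unit eigenfunction $f$ for $-m$ inside an irreducible subrepresentation $U$ of $L_0^2(\nu)$. If $U(G)$ is abelian, then $U$ is a character and $m\ge m_{\rm ab}$.

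Otherwise, $U(G)$ has class $k\in\{2,\dots,c\}$. Its $k$-fold commutators are central, so Schur's lemma gives

$$U\bigl([\dots[[g_1,g_2],g_3],\dots,g_k]\bigr)=\beta(g_1,\dots,g_k)\,I.$$

In a group of class $k$, the $k$-fold commutator is multiplicative in each argument and is not identically trivial. Thus $\beta$ is a character in each argument, and $\beta\not\equiv1$.

Let $Y_1,\dots,Y_k$ be independent copies of the walk generated by $\mathcal R$, started at the identity and observed at time $t=(\log2)/m_{\rm ab}$. Then $0\le\mathbb E\chi(Y_j)\le1/2$ for all $\chi\ne1$. If $H$ is a proper subgroup containing $[G,G]$, then $1_H$ is the average of the $[G:H]\ge2$ characters trivial on $H$. Hence $\mathbb P(Y_j\in H)\le3/4$.

Whenever $\beta(y_1,\dots,y_{j-1},\cdot,\dots,\cdot)\not\equiv1$, the set

$$\{y:\beta(y_1,\dots,y_{j-1},y,\cdot,\dots,\cdot)\equiv1\}$$

is such a subgroup. It follows that $\beta(Y_1,\dots,Y_{k-1},\cdot)$ is a non-trivial character with probability at least $4^{1-k}$. Since $\mathbb E|1-\chi(Y_k)|^2\ge1$ for $\chi\ne1$, we obtain

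$$\mathbb E|1-\beta(Y_1,\dots,Y_k)|^2\ge4^{1-k}.$$

On the other hand, the commutator is a word of length $3\cdot2^{k-1}-2$ in the $Y_j^{\pm1}$, and

$$\mathbb E\|U(Y_j)f-f\|^2=2(1-e^{-tm})\le2tm.$$

Minkowski's inequality gives $4^{1-k}\le9\cdot4^{k-1}\cdot2tm$. Since $18\log2<16$, this implies $m\ge16^{-k}m_{\rm ab}$. ∎

**Proof of Theorem 4.** Lemma 11 and (2) give (4). For $\chi\ne1$, put $a_v=|1-\chi(v)|$, so that $\mathbb E_va_v^2\ge2\lambda$. Distinguishing whether the minimum in (3) equals $\gamma$ for some $v$, we get

$$\mathbb E_v\varphi_\gamma(a_v)\ge\tfrac14\min\bigl(\gamma/|V|,\ 2(1+\gamma^{-1})\lambda\bigr).$$

The bound on $t_{\rm rel}$ follows from (4) and Theorem 2. ∎

**Proof of Theorem 5.** (i) Throughout, $C$ denotes constants depending only on $\Gamma$ and $V$. Let $N_0$ be a normal nilpotent subgroup of finite index $k$. Let $N\subseteq N_0$ be the normal closure of $\{v^k:v\in V\}$. By assumption, $n=[\Gamma:N]$ is finite. Therefore $N$ is finitely generated, and so it is generated by a finite symmetric set $W$ of conjugates of the elements $v^k$.

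Let $G$ be a non-trivial finite quotient and $\bar N$ the image of $N$. Set $\gamma=\sqrt\lambda\le\sqrt2$ and write $m=\delta\gamma$. By Theorem 2, it suffices to prove $\delta\ge1/C$.

Choose a unit eigenfunction $f$ of $\mathcal R_\gamma$ for $-m$ in an irreducible subrepresentation $U$ of $L_0^2(\nu)$. For $|z|=1$ and $a=|1-z|$, (3) gives

$$|1-z^j|^2\le\min(4,j^2a^2)\le4(4+j^2\gamma^2)\,\varphi_\gamma(a)/\gamma.$$

Since $\langle f,\varphi_\gamma(D_v)f\rangle\le|V|\delta\gamma$, it follows that

$$\|T_v^jf-f\|^2\le C(1+j^2\gamma^2)\delta\qquad(v\in V,\ j\ge0).\tag{8}$$

For $w=gv^kg^{-1}\in W$, we have

$$\|T_w^jf-f\|\le2\|T_gf-f\|+\|T_v^{kj}f-f\|.$$

Only finitely many $g$ occur, each a fixed word in $V$. Hence (8) also holds for $w\in W$.

By normality, the $\bar N$-fixed vectors of $U$ form a subrepresentation. Suppose first that all vectors of $U$ are fixed. Then every element of $G$ acts on $U$ like a word of length at most $n$ in $V$. As $\sum_gT_gf=0$, we obtain $1\le\max_g\|T_gf-f\|\le C\sqrt\delta$, as required.

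Suppose now that $U$ has no non-zero fixed vector. Its restriction to $\bar N$ is a sum of irreducible representations occurring in $L_0^2(\bar N)$. The run length $\ell$, with $\mathbb P(\ell=j)=\gamma(1+\gamma)^{-j-1}$, satisfies $\gamma^2\mathbb E\ell^2=2+\gamma\le4$. The run generator of $(\bar N,W)$ at rate $\gamma$ therefore has spectral gap at most

$$\tfrac\gamma2\,\mathbb E_{w,\ell}\|T_w^\ell f-f\|^2\le C\gamma\delta.$$

By Lemma 11 and (3), there is a non-trivial character $\chi$ of $\bar N$ with $\min(1,|1-\chi(w)|^2/\gamma^2)\le C\delta$ for all $w\in W$. Either $\delta\ge1/C$ and we are done, or

$$|1-\chi(w)|^2\le C\delta\gamma^2\qquad\text{for all }w\in W.\tag{9}$$

If $\chi^n=1$, then some $\chi(w)$ is an $n$-th root of unity different from $1$, and (9) again gives $\delta\ge1/C$.

It remains to consider $\chi^n\ne1$. Choose words $r_j$ of length at most $n$ whose images represent the cosets of $\bar N$ in $G$. Define

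$$F(yr_j)=\chi(y)^n\qquad(y\in\bar N).$$

This function has modulus one and mean zero. Given $j$ and $v$, choose $j'$ such that the word $g=r_jvr_{j'}^{-1}\in\Gamma$ has image $\bar g\in\bar N$. Then

$$|F(yr_jv)-F(yr_j)|=|\chi(\bar g^{\,n})-1|.$$

The element $g^n$ belongs to $N$ and has length at most $n(2n+1)$ in $V$. It thus lies in a finite subset of $N$ independent of $G$, and has length at most $C$ in $W$. Using (9) and testing $-\mathcal C$ with $F$, we get $\lambda\le C\delta\gamma^2=C\delta\lambda$. This proves (i).

(ii) Let $\Gamma'$ be an infinite quotient in which $v^k=1$ for some $k\ge2$ and all $v\in V$. As a finitely generated virtually nilpotent group, $\Gamma'$ is amenable and residually finite. Embedding Følner sets into sufficiently large finite quotients gives a sequence with $\lambda\le2\Phi\to0$.

On these quotients, every eigenvalue $a$ of $D_v$ is zero or at least $2\sin(\pi/k)\ge4/k$. Thus $\varphi_\gamma(a)\le a\le ka^2/4$. By (2), $m\le k\lambda/2$ for every $\rho$, and Theorem 2 gives $t_{\rm rel}\ge1/(8k\lambda)$. ∎

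### 4.3 Proofs for Section 2.3

Consider any lift with finite relaxation time, started in stationarity, and let $X_t$ be its projection to $G$. For $x\ne y$, let $Q(x,y)$ be the expected number of jumps of $X$ from $x$ to $y$ per unit time. Equality of the quadratic forms in the definition of a lift means that

$$Q(x,y)+Q(y,x)=2\nu(x)\mathcal C(x,y).\tag{10}$$

In particular, $X$ moves along edges of the Cayley graph, and it makes at most $t$ jumps on average in time $t$. If $F:G\to\mathbb C^d$ has mean zero and $t=t_{\rm rel}$, expanding the square gives

$$\mathbb E|F(X_t)-F(X_0)|^2\ge2(1-e^{-1})\|F\|^2\ge\|F\|^2.\tag{11}$$

Take $F=1_A-\nu(A)$, where $A$ attains $\Phi$. By (10), the left side is at most $2t\Phi\nu(A)$. The right side is at least $\nu(A)/2$. This proves (5).

**Proof of Theorem 6.** For independent uniform $x,y\in G$, the inequality

$$\mathbb E|F(xv)-F(x)|\ge\Phi\,\mathbb E|F(x)-F(y)|$$

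holds for indicators by the definition of $\Phi$. It extends to real $F$ by integration over level sets, and to complex $F$ by averaging $\operatorname{Re}(e^{i\alpha}F)$ over $\alpha$. For a character $F=\chi\ne1$, Jensen's inequality bounds the last expectation below by $1$. Hence $h\ge\Phi$.

Fix $\chi\ne1$, and set $a_v=|1-\chi(v)|$ and $b_v=\min(a_v,|V|h)$. Then $\mathbb E_vb_v\ge h$, because either no truncation occurs or one generator alone contributes $h$. Therefore

$$\mathbb E_v\bigl[b_v1_{\{b_v\ge h/2\}}\bigr]\ge h/2.$$

If $b_v\ge h/2$, the support of $\rho$ contains a rate $\gamma\in(b_v/2,b_v]$. For this rate, (3) gives $\varphi_\gamma(a_v)\ge\gamma/4\ge b_v/8$. There are at most $\log_2(4|V|)$ rates, so

$$m_{\rm ab}\ge\frac h{16\log_2(4|V|)}.$$

Since $\gamma_*=h/2$, Theorems 2 and 4 complete the proof. ∎

For Theorem 7 we construct generators that act on $J$ different length scales. Let $b=2^{6J}$, $d=Jb$ and $L=2^{15J}$. Index the coordinates of $\mathbb R^d$ by $(j,l)$, where $1\le j\le J$ labels a block and $1\le l\le b$. Put

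$$\langle y,y'\rangle_j=\frac1b\sum_ly_{jl}y'_{jl}.$$

**Lemma 12.** *For all large $J$, there are $\xi^1,\dots,\xi^L\in\mathbb Z^d$ with $\xi^k_{jl}\in\{0,\pm2^j\}$ such that:*

*(a) each $\xi^k$ has between $2^{-j-1}b$ and $2^{1-j}b$ non-zero entries in block $j$;*

*(b) $|\langle\xi^k,\xi^{k'}\rangle_j|\le J^{-2}$ for all $j$ and $k\ne k'$;*

*(c) $L^{-1}\sum_k|\xi^k\cdot u|\ge|u|/4$ for all $u\in\mathbb R^d$, where $|u|$ is the Euclidean norm.*

**Proof.** Choose all entries independently. In block $j$, each of the values $\pm2^j$ has probability $2^{-j-1}$, and the entry is zero otherwise. By Hoeffding's inequality, a given instance of (a) fails with probability at most $2\exp(-2^{4J-1})$. A given instance of (b) fails with probability at most $2\exp(-4^J/(2J^4))$. There are at most $JL^2$ instances of each.

For a unit vector $u$, Khintchine's inequality for the signs, Jensen's inequality and $\mathbb E|\xi_{jl}|=1$ give

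$$\mathbb E|\xi\cdot u|\ge2^{-1/2}\,\mathbb E\Bigl(\sum_{j,l}u_{jl}^2\xi_{jl}^2\Bigr)^{1/2}\ge2^{-1/2}.$$

Also $|\xi|\le R:=2^J\sqrt d$. By Hoeffding's inequality, the average in (c) is below $1/2$ with probability at most

$$\exp\bigl(-2L/(25R^2)\bigr)=\exp\bigl(-2^{7J+1}/(25J)\bigr).$$

The unit sphere has a $1/(4R)$-net of size at most $(12R)^d=\exp(O(J^22^{6J}))$, and the average is $R$-Lipschitz in $u$. A union bound shows that (a), (b) and (c) hold with probability tending to one. ∎

**Proof of Theorem 7.** Let $Z$ be the lattice generated by the vectors of Lemma 12. It has full rank by (c). For a large multiple $n$ of $[\mathbb Z^d:Z]$, set

$$G=Z/n\mathbb Z^d,\qquad V=\{\pm\xi^1,\dots,\pm\xi^L\}.$$

By (a) and (b), these generators are distinct for large $n$. Hence $\log_2|V|=15J+1$.

*Step 1: every lift satisfies $t_{\rm rel}\ge Jn/(36\pi^2)$.* We claim that if $y=\sum_ks_k\xi^k$ with real coefficients and $\sigma=\sum_k|s_k|$, then

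$$\sum_{j=1}^J\frac1b\sum_{l=1}^b\min(1,y_{jl}^2)\le9\sigma.\tag{12}$$

This is clear for $\sigma\ge J$, so assume $\sigma<J$. In block $j$, bound the summand by $1$ on the supports of those $\xi^k$ with $|s_k|>2^{-j}$. On the remaining coordinates, $y$ agrees with the sum of the other terms $s_k\xi^k$. By (a) and (b), block $j$ contributes at most

$$\sum_{k:\,|s_k|>2^{-j}}2^{1-j}\ +\sum_{k:\,|s_k|\le2^{-j}}2^{j+1}s_k^2\ +\ J^{-2}\sigma^2.$$

Now sum over $j$. For fixed $k$, each of the two geometric sums is at most $4|s_k|$. The last term contributes $\sigma^2/J\le\sigma$ in total. This proves (12).

Define $F(x)=d^{-1/2}(e^{2\pi ix_{jl}/n})_{j,l}$. For $n>2^J$, each of these exponentials is a non-trivial character of $G$, by (c). Thus $F$ has mean zero and norm one. Apply (12) to $1/n$ times a shortest word representing $x-x'$. Since $|1-e^{2\pi is}|^2\le4\pi^2\min(1,s^2)$, we obtain

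$$|F(x)-F(x')|^2\le\frac{36\pi^2}{Jn}\operatorname{dist}(x,x'),$$

where $\operatorname{dist}$ is the graph distance. The assertion follows from (11) and $\mathbb E\operatorname{dist}(X_0,X_t)\le t$.

*Step 2: $\Phi\ge1/(6n)$ for large $n$.* We use Hadwiger's isoperimetric inequality [8] in its functional form. In every dimension, smooth functions $g$ on $[0,n]^d$ satisfy

$$\Bigl\|g-\int g\Bigr\|_1\le\frac n2\,\bigl\||\nabla g|\bigr\|_1,\tag{13}$$

where integrals refer to the uniform probability measure. Below, $K$ denotes constants that may depend on $\xi^1,\dots,\xi^L$, but not on $n$ or on the set $A$.

Let $A\subset G$ with $0<\nu(A)\le1/2$. Tile the torus $\mathbb R^d/n\mathbb Z^d$ by the translates of a fundamental parallelepiped of $Z$. Extend $1_A$ to a function $f$ that is constant on each tile, and put

$$E=\mathbb E_v\|f(\cdot+v)-f\|_1=2\,\mathbb E_v\,\nu\{x\in A:x+v\notin A\}.$$

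Every $z\in Z$ is a sum of at most $K|z|$ generators, so $\|f(\cdot+z)-f\|_1\le K|z|E$. For a fixed position within a tile, translation by $y\in\mathbb R^d$ changes the tile by a lattice vector of length at most $|y|+K$. Hence

$$\|f(\cdot+y)-f\|_1\le K(1+|y|)E\qquad(y\in\mathbb R^d).\tag{14}$$

Let $g=f*\eta$, where $\eta$ is the centred Gaussian density with covariance $nI$. Since $\int\eta=1$ and $\int\partial_v^2\eta=0$, integrating (14) against $\eta$ and $|\partial_v^2\eta|$ gives

$$\|g-f\|_1\le K\sqrt n\,E,\qquad\|\partial_v^2g\|_1\le KE/\sqrt n\qquad(v\in V).$$

By Taylor's formula,

$$\|v\cdot\nabla g\|_1\le\|f(\cdot+v)-f\|_1+KE/\sqrt n.$$

Average over $v$ and apply (c) pointwise to $\nabla g$. This yields $\||\nabla g|\|_1\le4(1+K/\sqrt n)E$. Together with (13),

$$\nu(A)\le\Bigl\|f-\int f\Bigr\|_1\le(2n+K\sqrt n)E\le3nE$$

for large $n$, uniformly in $A$. Thus $\Phi\ge1/(6n)$.

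The two steps give $t_{\rm rel}\ge J/(216\pi^2\Phi)$ for every lift, which proves the theorem. ∎

## 5 Proofs for examples

### 5.1 Dihedral groups

For two reflections, $\lambda=1-\cos(\pi/n)$ and $\Phi=1/n$. The operators $D_v$ have eigenvalues $0$ and $2$, and $\varphi_\gamma(2)=2\gamma/(\gamma+2)$. By (2),

$$\mathcal R_\rho=\Bigl(\int\frac\gamma{\gamma+2}\,\rho(d\gamma)\Bigr)\mathcal C.$$

Hence $m\le\lambda$, and Theorem 2 applies.

For a reflection and a rotation, the Cayley graph is a prism, so $\lambda\asymp n^{-2}$. Theorem 5(i), applied to the infinite dihedral group, and Corollary 3 give the optimal order $n$. ∎

### 5.2 Lamplighter groups

Write the elements of $G$ as $(\eta,x)$, with lamp configuration $\eta$ and position $x$. For each $B\subseteq\mathbb Z_n$, the functions $(-1)^{\sum_{y\in B}\eta_y}g(x)$ form an invariant subspace, and these subspaces decompose $L^2(\nu)$ orthogonally. Let $g(x)=\sum_k\hat g(k)e^{2\pi ikx/n}$ and $a_k=2|\sin(\pi k/n)|$. The quadratic form of $-\mathcal R_\gamma$ is

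$$\mathcal E(g)=\frac23\sum_k\varphi_\gamma(a_k)|\hat g(k)|^2+\frac{\varphi_\gamma(2)}{3n}\sum_{x\in B}|g(x)|^2.$$

Test it with $B=\{0\}$ and $g=1$, and with $B=\emptyset$ and $g=e^{2\pi ix/n}$. By (3),

$$m\le C\min\bigl(\gamma/n,(1+\gamma^{-1})n^{-2}\bigr)\le2Cn^{-3/2}.$$

Conversely, if $x\in B$, then $\|g\|\le|g(x)|+2\sum_{k\ne0}|\hat g(k)|$. For $B=\emptyset$ and mean-zero $g$, the same bound holds without the first term. For $\gamma\le1$, the Cauchy–Schwarz inequality and (3) give

$$\|g\|^2\le C\Bigl(\frac n{\varphi_\gamma(2)}+\sum_{k\ne0}\frac1{\varphi_\gamma(a_k)}\Bigr)\mathcal E(g)\le C'\Bigl(\frac n\gamma+\gamma n^2\Bigr)\mathcal E(g).$$

Choose $\gamma=n^{-1/2}$ and apply Theorem 2. The same calculation with $a^2/2$ in place of $\varphi_\gamma(a)$ gives $\lambda\asymp n^{-2}$. ∎

### 5.3 The group with two length scales

Let $\chi\ne1$. If $\chi$ is non-trivial on the $j$-th copy of $\mathbb Z_3$, then $|\chi(e_j,1)-\chi(-e_j,1)|=\sqrt3$, so some generator has $|1-\chi(v)|\ge\sqrt3/2$. If $\chi$ is trivial on $\mathbb Z_3^d$, every generator has $|1-\chi(v)|\ge4/d$.

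Using the rate $1$ in the first case and $1/d$ in the second, (3) gives $m\ge1/(32d)$ for the two-rate walk. Hence its relaxation time is $O(d)$.

The same case distinction and the character $\chi_0(x,y)=e^{2\pi iy/d}$ give $\lambda\asymp d^{-2}$ and $\Phi\le h\le2\pi/d$. With (5), we conclude that $\Phi\asymp1/d$ and that the two-rate walk has $t_{\rm rel}\asymp d$.

For a constant rate, the characters $e^{2\pi ix_1/3}$ and $\chi_0$ give

$$m\le\min\bigl(\gamma/d,\ 4\pi^2(1+\gamma^{-1})d^{-2}\bigr)\le Cd^{-3/2}.$$

Theorem 2 yields the lower bound of order $d^{3/2}$, and Theorem 4 the matching upper bound. ∎
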